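# Indefinite matrix factorisation and the two meanings of geodesic distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonnegative-definite $C^2$ kernel, Whiteley, Gray and Rubin-Delanchy showed that spectral embedding targets a bi-Lipschitz copy of the latent space, whose Riemannian metric is the mixed Hessian of the kernel. We remove the definiteness assumption. In latent dimension $d$, the embedding remains a bi-Lipschitz manifold if the kernel has more than $2+d/2$ derivatives. This threshold is sharp, down to the precise integral condition at the endpoint: when the condition fails, every non-constant path in the embedding can have infinite length. The manifold carries two metrics. Isomap converges to one that depends on the sampling distribution. A signed variant of Isomap converges to the mixed-Hessian metric, and needs only two derivatives, in any dimension.

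## 1 Introduction

Suppose that a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ records noisy similarities between hidden positions $Z_1,\dots,Z_n\in\mathcal Z\subset\mathbb R^d$,
$$\mathbf A^{ij}=f(Z_i,Z_j)+\mathbf E^{ij},\qquad 1\le i\le j\le n,\tag{1}$$
where the symmetric kernel $f$ is unknown. The aim is to learn the geometry of the positions from $\mathbf A$.

Whiteley, Gray and Rubin-Delanchy [1] explained why spectral embedding followed by Isomap [13] can do this. Their main theorem concerns a nonnegative-definite, non-degenerate $C^2$ kernel. It says that the Mercer feature map $\phi$ is a bi-Lipschitz homeomorphism from $\mathcal Z$ to $\mathcal M=\phi(\mathcal Z)$, and that length in $\mathcal M$ is length in $\mathcal Z$ under the metric $\mathbf H_z=\nabla_x\nabla_yf(z,z)$. Edge probabilities in a graph have no reason to form a nonnegative-definite kernel, and [1] leaves the indefinite case open. Later developments of the theory retain definiteness [2, 3].

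For indefinite kernels, spectral embedding estimates a feature map into a space with an indefinite inner product [5, 6], and row-wise error bounds are available in infinite rank [7]. The closest geometric result is due to Rubin-Delanchy [4]. It bounds the Hausdorff dimension of $\mathcal M$ from above, assuming that $f$ is trace-class and that its positive and negative spectral parts are regular. Those parts are rarely computable, and, as we shall see, they can be much rougher than $f$. Convergence of shortest-path distances has been studied for random dot product graphs, where a smooth finite-dimensional manifold is part of the model [8].

**Contribution and precursors.** We prove three results, under hypotheses that can be checked on $f$ itself.

1. The theorem of [1] extends to kernels of arbitrary rank and signature whose smoothness exceeds $2+d/2$. We give a necessary and sufficient non-degeneracy condition. Length in $\mathcal M$ is governed by a metric $\mathbf G\succeq\mathbf H$, while $\mathbf H$ governs a signed length (Theorem 1).
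2. The smoothness condition is optimal. At smoothness $s$ below the threshold, with $s>\max(2,d/2)$, the largest possible dimension of $\mathcal M$ is exactly $4d/(2s-d)$ (Theorem 2).
3. Both geodesic distances can be estimated uniformly from $\mathbf A$, including from graphs whose degrees grow just faster than $\log n$. Estimating the distance defined by $\mathbf H$ requires neither definiteness nor extra smoothness (Theorem 3).

Termwise differentiation of Mercer's series for definite kernels goes back to Kadota [10]. Convergence of the undifferentiated series for indefinite kernels on an interval was studied by Hammerstein, by Smithies, and recently in [9], which reviews their work. Our integral condition is modelled on Bernstein's criterion for absolute convergence of Fourier series, and we borrow the Rudin–Shapiro polynomials that show his criterion to be sharp [11, 12]. Other borrowed techniques are credited where they are used.

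## 2 Methods and their rationale

### 2.1 Spectral embedding and Isomap, as estimating $d_{\mathbf G}$

Given $\epsilon>0$, let the diagonal matrix $\hat{\mathbf S}$ hold the eigenvalues of $\mathbf A$ with magnitude greater than $n\epsilon$, and let $\hat{\mathbf U}$ hold corresponding orthonormal eigenvectors. The spectral embedding consists of the rows $\hat X_i$ of $\hat{\mathbf U}|\hat{\mathbf S}|^{1/2}$. As in [1], join $i$ and $j$ with weight $\|\hat X_i-\hat X_j\|$ when this is at most $\epsilon$. Write $\hat{\mathbf D}_{\mathcal M}$ for the matrix of shortest-path lengths.

Let $(\lambda_k,u_k)$ be the eigenpairs of $f$. Formally, the relevant metrics are
$$\mathbf G_z=\sum_k|\lambda_k|\,\nabla u_k(z)\nabla u_k(z)^\top,\qquad \mathbf H_z=\sum_k\lambda_k\,\nabla u_k(z)\nabla u_k(z)^\top.\tag{2}$$
The embedding discards the signs of the eigenvalues, so Isomap should estimate the geodesic distance $d_{\mathbf G}$ of the first metric. The difficulty is that the first series may diverge even when the mixed Hessian of $f$ is constant.

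### 2.2 Signed Isomap, as estimating $d_{\mathbf H}$

For nearby $x,y$, the quantity $f(x,x)+f(y,y)-2f(x,y)$ approximates squared distance under $\mathbf H$. For distant points it can be zero or negative, so it cannot be used to select neighbours. The following procedure therefore uses one quantity to select edges and another to weight them. Its averaging step is a form of neighbourhood smoothing [15].

> **Algorithm 1** (Signed Isomap). Input: $\mathbf A$ and $\epsilon$.
> 1. Let $\hat Y_1,\dots,\hat Y_n$ be the rows of $n^{-1/2}\hat{\mathbf U}\hat{\mathbf S}$.
> 2. Let $b_i\in\mathbb R^n$ be the uniform probability vector on $N_i=\{k:\|\hat Y_k-\hat Y_i\|\le\epsilon^2\}$.
> 3. If $\|\hat Y_i-\hat Y_j\|\le\epsilon$, join $i$ and $j$ with weight $\max\{(b_i-b_j)^\top\mathbf A(b_i-b_j),\ \epsilon^3\}^{1/2}$.
> 4. Return the matrix $\hat{\mathbf D}_\pm$ of shortest-path lengths.

Positions can then be obtained by classical multidimensional scaling.

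## 3 Theory

### 3.1 Setup and assumptions

Let $\Omega\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $\mathcal Z$ be any compact subset of $\Omega$. Let $\mu$ be a probability measure on $\Omega$ whose density $m$ is bounded above and away from zero. The norms of $\mathbb R^d$, $\ell_2$ and $L^2(\mu)$ are written $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\mu$. For matrices and operators, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive constants that may change from line to line.

Throughout, $f$ is symmetric and $C^2$ on a neighbourhood of $\Omega\times\Omega$. Write $f_x=f(x,\cdot)$, write $\partial_if_x$ for its derivative in $x^{(i)}$, and define $\mathbf H_z^{ij}=\partial^2f/\partial x^{(i)}\partial y^{(j)}|_{(z,z)}$.

The operator $Tv(x)=\int f(x,y)v(y)\,\mu(\mathrm dy)$ has non-zero eigenvalues $\lambda_k$, with orthonormal eigenfunctions $u_k=Tu_k/\lambda_k$, which are $C^2$. Put
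$$\phi(x)=\big(|\lambda_k|^{1/2}u_k(x)\big)_k,\qquad\mathcal M=\phi(\mathcal Z),\qquad [a,b]=\sum_k\operatorname{sgn}(\lambda_k)\,a^{(k)}b^{(k)}.$$
We do not assume that $\phi(x)\in\ell_2$, and we allow $\|\cdot\|_2$ to be infinite.

For a path $\gamma:[0,1]\to\mathcal M$, the length $l(\gamma)$ is the supremum over partitions of $\sum\|\Delta\gamma\|_2$, where $\Delta\gamma$ runs over the increments. It is also the limit of these sums as the mesh tends to zero. The *signed length* $l_\pm(\gamma)$ is the corresponding limit of $\sum|[\Delta\gamma,\Delta\gamma]|^{1/2}$, if it exists.

Smoothness is measured with the difference operator $\Delta_hg(x)=g(x+h)-g(x)$, acting on $x$. For an integer $r\geq1$, set
$$\omega_r(t)=\sup\big\{\|\Delta_h^r\,\partial_if_x\|_\mu:\ i\le d,\ \|h\|\le t,\ x\in\Omega,\ x+rh\in\Omega\big\}.$$
We say that $f$ has *smoothness $s$* if $\omega_r(t)=O(t^{s-1})$ for some $r$. Every kernel in the Hölder class $C^s$ has smoothness $s$.

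**Assumption 1.** If $x,y\in\mathcal Z$ are distinct, then $f_x\ne f_y$.

**Assumption 2.** $\mathbf H_z$ is positive definite at each $z\in\mathcal Z$.

**Assumption 3.** Either (a) $T$ has finitely many negative eigenvalues, or (b) for some $r$,
$$\int_0^1\omega_r(t)\,t^{-2-d/2}\,\mathrm dt<\infty.\tag{3}$$

Condition (3) holds at any smoothness $s>2+d/2$. The hypotheses of [1] imply Assumptions 1, 2 and 3(a), with $\Omega$ a ball and $\mu$ uniform.

### 3.2 Length and signed length in $\mathcal M$

**Theorem 1.** *Let Assumption 3 hold.*

*(i) The map $\phi:\Omega\to\ell_2$ is continuously differentiable, and $f(x,y)=[\phi(x),\phi(y)]$ everywhere. Both series in (2) converge uniformly. The first defines $\mathbf G_z$, and the second sums to $\mathbf H_z$.*

*(ii) The map $\phi:\mathcal Z\to\mathcal M$ is a bi-Lipschitz homeomorphism if and only if, for some $c>0$,*
$$\|f_x-f_y\|_\mu\ge c\|x-y\|\qquad\text{for all }x,y\in\mathcal Z.\tag{4}$$
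*This holds under Assumption 1 whenever $\mathbf H_z$ is invertible throughout $\mathcal Z$.*

*(iii) Assume (4), and let $\gamma$ be a path of finite length in $\mathcal M$. Then $\eta=\phi^{-1}\circ\gamma$ has finite length and, with $\eta$ parametrised at constant speed,*
$$l(\gamma)=\int_0^1\langle\dot\eta_t,\mathbf G_{\eta_t}\dot\eta_t\rangle^{1/2}\mathrm dt,\qquad l_\pm(\gamma)=\int_0^1|\langle\dot\eta_t,\mathbf H_{\eta_t}\dot\eta_t\rangle|^{1/2}\mathrm dt.\tag{5}$$
*Under Assumption 2, the two lengths agree if and only if every $u_k$ with $\lambda_k<0$ is constant along $\eta$.*

*(iv) Suppose that $\omega_r(t)\le Lt^{s-1}$ with $s>2+d/2$, and that no eigenvalue is below $-\tau$, where $0<\tau\le1$. Then*
$$0\preceq\mathbf G_z-\mathbf H_z\preceq C\tau^{(2s-d-4)/(2s+d)}\,\mathbf I,$$
*where $C$ depends only on $\Omega,\mu,r,s,L$.*

All three theorems are proved in the appendix. If there are no negative eigenvalues then $\mathbf G=\mathbf H$, and we recover the theorem of [1]. Part (iii) determines exactly when its length formula remains true, and part (iv) bounds the error when the negative eigenvalues are small. Part (ii) also covers disassortative kernels, for which $\mathbf H_z$ may be negative definite.

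### 3.3 Sharpness of the smoothness condition

Call $w:(0,1]\to(0,\infty)$ a *gauge of order $r$* if $w(t)/t^p$ is non-decreasing and $w(t)/t^q$ is non-increasing, for some $1<p\le q<r$. Examples are $t^{s-1}$ for $2<s<r+1$, and $t^{1+d/2}/\log(e/t)$ for large $r$.

**Theorem 2.** *(i) If $f$ has smoothness $s\in(d/2,\,2+d/2)$, then $\phi$ takes values in $\ell_2$ and $\|\phi(x)-\phi(y)\|_2\le C\|x-y\|^{(2s-d)/4}$. Hence the Hausdorff dimensions satisfy*
$$\dim\mathcal M\le \frac{4\dim\mathcal Z}{2s-d}.$$

*(ii) For every $\Omega$ and every gauge $w$ of order $r$, there is a translation-invariant $C^2$ kernel $f:\Omega\times\Omega\to[0,1]$ with the following properties. It satisfies $\omega_r\le Cw$, and $f(x,x)>f(y,x)$ for $y\neq x$, and $\mathbf H_z$ is a constant positive multiple of $\mathbf I$. For every $\mu$ as above and all sufficiently close distinct $x,y\in\Omega$,*
$$\|\phi(x)-\phi(y)\|_2^2\ge c\|x-y\|^2\int_{\|x-y\|}^1w(t)\,t^{-2-d/2}\,\mathrm dt.\tag{6}$$

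*(iii) If $\int_0^1w(t)t^{-2-d/2}\mathrm dt=\infty$, then for this kernel every non-constant path in $\mathcal M$ has infinite length. Moreover, there is no factorisation $f(x,y)=\langle\psi(x),\psi'(y)\rangle_2$ with Lipschitz maps $\psi,\psi':\Omega\to\ell_2$.*

*(iv) Take $w(t)=t^{s-1}$ with $s>2$. If $d/2<s<2+d/2$, the dimension bound in (i) is an equality for every $\mathcal Z$. If $s\le d/2$, then $\phi(x)\notin\ell_2$ for every $x$.*

These kernels satisfy every hypothesis of [1] except definiteness. Together, Theorems 1 and 2 show that, under Assumptions 1 and 2, a bound $\omega_r=O(w)$ guarantees a bi-Lipschitz embedding **if and only if** $\int_0^1w(t)t^{-2-d/2}\mathrm dt<\infty$. In particular, two derivatives are not enough in any dimension. By (iii), no other factorisation of the kernel repairs the failure.

### 3.4 Geodesic distance from data

For a continuous field $\mathbf B$ of positive-definite matrices on $\Omega$, let $d_{\mathbf B}(x,y)$ be the infimum of $\int_0^1\langle\dot\eta_t,\mathbf B_{\eta_t}\dot\eta_t\rangle^{1/2}\mathrm dt$ over Lipschitz paths in $\Omega$ from $x$ to $y$. When $\mathcal Z=\Omega$ and Assumptions 1–3 hold, Theorem 1 identifies $d_{\mathbf G}$ with geodesic distance in $\mathcal M$.

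**Assumption 4.** $\mathcal Z=\Omega$, and the $Z_i$ are independent with law $\mu$. Given the positions, the $\mathbf E^{ij}$ with $i\le j$ are independent, and they are centred for $i<j$. Their absolute values and variances are at most $C/\rho_n$, where $0<\rho_n\le1$.

This covers $\rho_n^{-1}$ times the adjacency matrix of a graph with edge probabilities $\rho_nf(Z_i,Z_j)$. Put
$$\delta_n=\Big(\frac{\log n}{n\rho_n}\Big)^{1/2}+n^{-1/(d+5)}.$$

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $\epsilon=\epsilon_n\to0$ with $\delta_n=o(\epsilon_n^{2d+3})$. Then, in probability:*

*(i) $\max_{i,j}|\hat{\mathbf D}_\pm^{ij}-d_{\mathbf H}(Z_i,Z_j)|\to0$;*

*(ii) if Assumption 3 also holds, $\max_{i,j}|\hat{\mathbf D}_{\mathcal M}^{ij}-d_{\mathbf G}(Z_i,Z_j)|\to0$.*

A suitable $\epsilon_n$ exists whenever $n\rho_n/\log n\to\infty$. There is no rank or eigengap condition, and part (i) applies even when $\phi$ takes no value in $\ell_2$.

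For example, suppose that $f(x,y)=h(\|x-y\|^2)$ near the diagonal, with $h$ twice continuously differentiable and $h'(0)<0$. Then $d_{\mathbf H}(x,y)=\sqrt{-2h'(0)}\,\|x-y\|$, so signed Isomap recovers Euclidean latent distance up to scale.

## 4 Examples

### 4.1 A radial kernel for which Isomap recovers the wrong geometry

Let $\mathcal Z=\Omega$ be the unit ball, let $\mu$ be invariant under $x\mapsto-x$, and take $f(x,y)=1-\|x-y\|^2/4$. With $Q(x)=\|x\|^2$,
$$f(x,y)=\tfrac12\langle x,y\rangle+\{1-\tfrac14Q(x)-\tfrac14Q(y)\}.$$
The first term is nonnegative definite and acts on odd functions, while the second acts on even functions.

Let $\sigma$ be the standard deviation of $Q$, let $e=(Q-\int Q\,\mathrm d\mu)/\sigma$, and let $\alpha=\int(1-Q/2)\,\mathrm d\mu$. In the orthonormal pair $(1,e)$, the second term has matrix
$$\mathbf B=\begin{pmatrix}\alpha&-\sigma/4\\-\sigma/4&0\end{pmatrix},\qquad\text{with}\quad|\mathbf B|=\frac{\mathbf B^2+|\det\mathbf B|\,\mathbf I}{(\operatorname{tr}\mathbf B^2+2|\det\mathbf B|)^{1/2}}.$$
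Thus $|\mathbf B|^{22}=\sigma^2/\{8(\alpha^2+\sigma^2/4)^{1/2}\}$. Since $\mathbf G_z=\frac12\mathbf I+|\mathbf B|^{22}\nabla e(z)\nabla e(z)^\top$ and $\nabla e(z)=2z/\sigma$, we obtain the following.

**Proposition 1.** *For this kernel, $\mathbf H_z=\frac12\mathbf I$ and*
$$\mathbf G_z=\tfrac12(\mathbf I+\kappa zz^\top),\qquad\kappa=\|1-Q/2\|_\mu^{-1}\in(1,2).$$

So Isomap converges to geodesic distance on a paraboloid whose shape depends on $\mu$. Signed Isomap converges to $\|Z_i-Z_j\|/\sqrt2$.

### 4.2 Kernels with a finite connection radius

The threshold also appears in familiar soft geometric graphs. The next result is proved in Appendix A.2.

**Proposition 2.** *Let $f(x,y)=(1-\|x-y\|^2)_+^\nu$ with $\nu>\max\{2,(d-1)/2\}$, and let $\mathcal Z$ be at distance greater than $1$ from $\partial\Omega$. Then Assumptions 1 and 2 hold, and $\mathcal M\subset\ell_2$.*

- *If $\nu>(d+3)/2$, then $\phi$ is bi-Lipschitz on $\mathcal Z$.*
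- *If $\nu\le(d+3)/2$, then every non-constant path in $\mathcal M$ has infinite length.*
- *If $\nu<(d+3)/2$, then $\dim\mathcal M=4\dim\mathcal Z/(2\nu+1-d)$.*

Consider the triweight kernel, $\nu=3$, with $\mathcal Z$ a ball. The embedding is a $C^1$ manifold for $d=1,2$. It has no non-constant path of finite length for $d=3$. For $d=4,5,6$, its dimension is $16/3$, $10$ and $24$ respectively.

## 5 Conclusion

Dropping definiteness costs $d/2$ derivatives, and it separates the geometry of the embedding from the geometry of the kernel. The geometry of the kernel remains recoverable with two derivatives, provided that edge lengths are computed with signs retained.

There are some limitations. Condition (3) is optimal as a condition on smoothness, but it is not necessary for each individual kernel, as case (a) of Assumption 3 shows. We have not treated singular sampling distributions or vanishing densities. Theorem 3 is a consistency result: its tuning was chosen to keep the proof short, and we make no claim about optimal rates or finite-sample performance.

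## Appendix A: Theory

### A.1 Supporting results and proof of Theorem 1

Two identities are used repeatedly. If $v\in\ker T$, the continuous function $Tv$ vanishes everywhere on $\Omega$, so $f_x\perp\ker T$. Hence $f_x=\sum_k\lambda_ku_k(x)u_k$ in $L^2(\mu)$, and
$$\|f_x-f_y\|_\mu^2=\sum_k\lambda_k^2\{u_k(x)-u_k(y)\}^2\le\|T\|\,\|\phi(x)-\phi(y)\|_2^2.\tag{7}$$
Also, with $h=x-y$ and $h'=x'-y'$,
$$f(x,x')-f(x,y')-f(y,x')+f(y,y')=\int_0^1\!\!\int_0^1\langle h,\nabla_x\nabla_yf(y+th,\,y'+t'h')\,h'\rangle\,\mathrm dt\,\mathrm dt'.\tag{8}$$

**Lemma 1.** *If Assumption 1 holds and $\mathbf H_z$ is invertible on $\mathcal Z$, then (4) holds.*

*Proof.* Otherwise there are $x_n\ne y_n$ in $\mathcal Z$ with $\|f_{x_n}-f_{y_n}\|_\mu/\|x_n-y_n\|\to0$. Pass to a subsequence along which $x_n\to x$, $y_n\to y$ and $(x_n-y_n)/\|x_n-y_n\|\to v$.

If $x\ne y$ then $f_x=f_y$, contrary to Assumption 1. If $x=y$, the difference quotients converge uniformly to $\sum_iv^{(i)}\partial_if_x$, which therefore vanishes on $\Omega$. Its gradient vanishes on the interior of $\Omega$, and by continuity at $x$. So $\mathbf H_xv=0$, a contradiction. ∎

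The next estimate is the source of the threshold $2+d/2$.

**Lemma 2.** *For $x\in\Omega$, $\tau>0$ and $t\in(0,1]$,*
$$\sum_{|\lambda_k|>\tau}\big\{\|\nabla u_k(x)\|^2+t^{-2}u_k(x)^2\big\}\le C\Big\{t^{-d-2}+\frac{\omega_r(t)^2}{\tau^2}\Big\},$$
*where $C$ depends only on $\Omega,\mu,r$.*

*Proof.* We use a Steklov-type average directed into $\Omega$. Fix a smooth probability density $\theta$ with compact support in the interior of $\Omega$. Put $\sigma=t/\{(r+1)(1+\operatorname{diam}\Omega)\}$ and $h_a=\sigma(a-x)$ for $a\in\Omega$. Then $\|h_a\|\le t$, and $x+lh_a\in\Omega$ for $0\le l\le r+1$. Define
$$K(z)=\sum_{l=1}^{r+1}(-1)^{l+1}\binom{r+1}{l}(l\sigma)^{-d}\,\theta\Big(x+\frac{z-x}{l\sigma}\Big).$$
By convexity, $K$ has compact support in the interior of $\Omega$. By scaling, $\|K\|_{L^2}\le Ct^{-d/2}$ and $\|\partial_iK\|_{L^2}\le Ct^{-1-d/2}$. For continuous $g$, a change of variables gives
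$$g(x)-\int K(z)g(z)\,\mathrm dz=(-1)^{r+1}\int\Delta_{h_a}^{r+1}g(x)\,\theta(a)\,\mathrm da.$$

Apply this to $g(z)=\partial_if_z$ and integrate by parts. The result is $\partial_if_x=Tv+e$, where $v=-\partial_iK/m$ and $\|e\|_\mu\le2\omega_r(t)$. Since $\langle\partial_if_x,u_k\rangle_\mu=\lambda_k\partial_iu_k(x)$,
$$\partial_iu_k(x)=\langle v,u_k\rangle_\mu+\lambda_k^{-1}\langle e,u_k\rangle_\mu.$$
Bessel's inequality now gives $\sum_{|\lambda_k|>\tau}\partial_iu_k(x)^2\le2\|v\|_\mu^2+2\tau^{-2}\|e\|_\mu^2$, which is the required bound on the gradients.

For the values, take $g(z)=f_z$ and $v=K/m$. Here $\|e\|_\mu\le Ct\,\omega_r(t)$, because $\Delta_h^{r+1}f_x=\int_0^1\sum_ih^{(i)}\Delta_h^r\partial_if_{x+bh}\,\mathrm db$. The same argument applies. ∎

**Lemma 3.** *Let $\Theta(\tau)=\sup_{x\in\Omega}\sum_{|\lambda_k|\le\tau}|\lambda_k|\,\|\nabla u_k(x)\|^2$. Under Assumption 3, $\Theta(\tau)\to0$ as $\tau\to0$. If $\omega_r(t)\le Lt^{s-1}$ with $s>2+d/2$, then $\Theta(\tau)\le C\tau^{(2s-d-4)/(2s+d)}$ for $\tau\le1$.*

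*Proof.* *Case (b).* The function $N(v)=\sup_x\sum_{|\lambda_k|>v}\|\nabla u_k(x)\|^2$ is finite and non-increasing for $v>0$. Writing $|\lambda_k|=\int_0^\infty1\{|\lambda_k|>v\}\,\mathrm dv$ shows that $\Theta(\tau)\le\int_0^\tau N(v)\,\mathrm dv$. It therefore suffices to show that $N$ is integrable at zero.

The numbers $\tau_j=2^{-j(1+d/2)}\omega_r(2^{-j})$ decrease to zero. Lemma 2 with $t=2^{-j}$ gives $N(v)\le C2^{j(d+2)}$ for $v>\tau_j$. So $N$ is bounded on $(\tau_0,\infty)$, and
$$\int_0^{\tau_0}N(v)\,\mathrm dv\le C\sum_{j\ge1}\tau_{j-1}2^{j(d+2)}\le C\sum_{j\ge0}2^{j(1+d/2)}\omega_r(2^{-j}).$$
The last sum is finite by (3) and the monotonicity of $\omega_r$. Under the power bound, take $t=v^{1/(s+d/2)}$ in Lemma 2 to get $N(v)\le Cv^{-(d+2)/(s+d/2)}$ for $v\le1$, and integrate.

*Case (a)* (compare [10]). The kernel $f^*=f+2\sum_{\lambda_k<0}|\lambda_k|\,u_k\otimes u_k$ is $C^2$ and nonnegative definite. Mercer's theorem gives $f^*(x,y)=\langle\phi(x),\phi(y)\rangle_2$.

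Fix $z\in\Omega$ and a coordinate vector $e_i$. Choose interior points $x_n\to z$ and $t_n\downarrow0$ with $x_n+t_ne_i\in\Omega$, and put $\xi_n=\{\phi(x_n+t_ne_i)-\phi(x_n)\}/t_n$. By (8) applied to $f^*$, the products $\langle\xi_n,\xi_{n'}\rangle_2$ tend to $\partial_{x^{(i)}}\partial_{y^{(i)}}f^*(z,z)$ as $n,n'\to\infty$. So $(\xi_n)$ is Cauchy. Identifying its limit coordinatewise gives
$$\sum_k|\lambda_k|\,\partial_iu_k(z)^2=\partial_{x^{(i)}}\partial_{y^{(i)}}f^*(z,z).$$
The terms are non-negative and continuous, and the sum is continuous. By Dini's theorem the convergence is uniform. ∎

**Lemma 4.** *If $\sup_{x,y\in\Omega}\|\phi(x)-\phi(y)\|_2<\infty$, then $\phi(x)\in\ell_2$ for every $x\in\Omega$.*

*Proof.* Write $u_k(x)=\int\{u_k(x)-u_k(y)\}\,\mu(\mathrm dy)+\langle u_k,1\rangle_\mu$. The inequalities of Jensen and Bessel give $\|\phi(x)\|_2^2\le2\sup_y\|\phi(x)-\phi(y)\|_2^2+2\|T\|$. ∎

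*Proof of Theorem 1.* (i) By Lemma 3, the series in (2) converge uniformly. For the same reason, the linear maps
$$D\phi(z):v\mapsto\big(|\lambda_k|^{1/2}\langle\nabla u_k(z),v\rangle\big)_k$$
take values in $\ell_2$ and depend continuously on $z$. Coordinatewise, $\phi(x)-\phi(y)=\int_0^1D\phi(y+t(x-y))(x-y)\,\mathrm dt$. With Lemma 4, this shows that $\phi$ is a $C^1$ map into $\ell_2$, and $\mathbf G_z=D\phi(z)^*D\phi(z)$.

The series $\sum_k\lambda_ku_k(x)u_k(y)$ converges to $f$ in $L^2(\mu\otimes\mu)$, and pointwise to the continuous function $[\phi(x),\phi(y)]$. The two limits therefore agree everywhere. Differentiating gives the series for $\mathbf H_z$.

(ii) The map $\phi$ is Lipschitz by (i). If (4) holds, then (7) gives the lower Lipschitz bound.

Conversely, suppose that $\phi$ is bi-Lipschitz and (4) fails, and take sequences as in the proof of Lemma 1. By (i), the quotients $\{\phi(x_n)-\phi(y_n)\}/\|x_n-y_n\|$ converge in $\ell_2$ to some $\xi$. The lower Lipschitz bound gives $\xi\ne0$. But the equality in (7) gives $\sum_k|\lambda_k|(\xi^{(k)})^2=0$, a contradiction. The last assertion of (ii) is Lemma 1.

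(iii) The path $\eta$ has finite length because $\phi^{-1}$ is Lipschitz. Arc length is continuous along $\eta$, so reparametrising at constant speed preserves the property that the mesh tends to zero. By (i) and (8), uniformly as $h=x-y\to0$,
$$\|\phi(x)-\phi(y)\|_2^2=\langle h,\mathbf G_yh\rangle+o(\|h\|^2),\qquad[\phi(x)-\phi(y),\phi(x)-\phi(y)]=\langle h,\mathbf H_yh\rangle+o(\|h\|^2).$$
Now use $\big||a|^{1/2}-|b|^{1/2}\big|\le|a-b|^{1/2}$. The sums defining $l(\gamma)$ and $l_\pm(\gamma)$ differ by $o(1)\,l(\eta)$ from
$$\sum_k\big|\langle\eta_{t_k}-\eta_{t_{k-1}},\mathbf B_{\eta_{t_{k-1}}}(\eta_{t_k}-\eta_{t_{k-1}})\rangle\big|^{1/2}=\int_0^1|\langle v_t,\bar{\mathbf B}_tv_t\rangle|^{1/2}\,\mathrm dt,$$
with $\mathbf B=\mathbf G$ and $\mathbf B=\mathbf H$ respectively. Here, for $t\in(t_{k-1},t_k]$, $v_t$ is the average of $\dot\eta$ over that interval and $\bar{\mathbf B}_t=\mathbf B_{\eta_{t_{k-1}}}$. As the mesh vanishes, $v\to\dot\eta$ boundedly and in $L^1$, while $\bar{\mathbf B}\to\mathbf B_\eta$ uniformly. This proves (5).

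By (2), $\mathbf G-\mathbf H=2\sum_{\lambda_k<0}|\lambda_k|\nabla u_k\nabla u_k^\top$. Under Assumption 2, the two integrals therefore agree exactly when $\langle\nabla u_k(\eta_t),\dot\eta_t\rangle=0$ almost everywhere for each negative $\lambda_k$. This says that the Lipschitz function $u_k\circ\eta$ is constant.

(iv) The same formula gives $0\preceq\mathbf G_z-\mathbf H_z\preceq2\Theta(\tau)\mathbf I$. Apply Lemma 3. ∎

### A.2 Supporting results and proofs of Theorem 2 and Proposition 2

The eigenfunctions on $\Omega$ are not explicit, even for translation-invariant kernels. The following form of the Heinz inequality [16] gives lower bounds without them.

**Lemma 5.** *Let $R$ be a bounded operator from $L^2(\mu)$ to the $L^2$ space of a $\sigma$-finite measure, and let $a$ be a positive function such that $a^{-1}RT$ is bounded. Then*
$$\|a^{-1/2}R(f_x-f_y)\|\le C\|\phi(x)-\phi(y)\|_2,\qquad\|a^{-1/2}Rf_x\|\le C\|\phi(x)\|_2.$$

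*Proof.* Let $h=\sum_kh_ku_k$. For $\tau>0$, write $h=h'+Tv$ with $h'=\sum_{|\lambda_k|\le\tau}h_ku_k$ and $v=\sum_{|\lambda_k|>\tau}h_ku_k/\lambda_k$. Then
$$\|\min(1,\tau/a)Rh\|^2\le C(\|h'\|_\mu^2+\tau^2\|v\|_\mu^2)=C\sum_kh_k^2\min(1,\tau^2/\lambda_k^2).$$
Integrate against $\tau^{-2}\mathrm d\tau$, using $\int_0^\infty\min(1,\tau^2/b^2)\tau^{-2}\mathrm d\tau=2/b$ for $b>0$. This gives $\|a^{-1/2}Rh\|^2\le C\sum_kh_k^2/|\lambda_k|$. Take $h=f_x-f_y$ or $h=f_x$. ∎

**Lemma 6.** *Assume (4), and suppose that $\|\phi(x)-\phi(y)\|_2/\|x-y\|\to\infty$ uniformly on $\mathcal Z$ as $\|x-y\|\to0$. Then every non-constant path in $\mathcal M$ has infinite length.*

*Proof.* Let $\gamma$ be such a path. By (4) and (7), $\eta=\phi^{-1}\circ\gamma$ is well defined and continuous. Choose $t,t'$ with $\eta_t\ne\eta_{t'}$. For any $B$, a sufficiently fine partition containing $t$ and $t'$ satisfies
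$$\sum\|\Delta\gamma\|_2\ge B\sum\|\Delta\eta\|\ge B\|\eta_t-\eta_{t'}\|.$$
Since $B$ is arbitrary, $l(\gamma)=\infty$. ∎

*Proof of Theorem 2.* (i) We have
$$\|\phi(x)-\phi(y)\|_2^2=\int_0^{\|T\|}\sum_{|\lambda_k|>\tau}\{u_k(x)-u_k(y)\}^2\,\mathrm d\tau.$$
For $\tau=t^{s+d/2}\le1$, Lemma 2 and the convexity of $\Omega$ bound the integrand by $Ct^{-d}\min(1,\|x-y\|^2/t^2)$. The range $\tau>1$ contributes at most $C\|x-y\|^2$. As $0<s-d/2<2$, the total is at most
$$C\|x-y\|^2+C\int_0^1t^{s-d/2-1}\min(1,\|x-y\|^2/t^2)\,\mathrm dt\le C\|x-y\|^{s-d/2}.$$
Lemma 4 shows that $\phi$ takes values in $\ell_2$. An $\alpha$-Hölder map multiplies Hausdorff dimension by at most $1/\alpha$, which gives the dimension bound.

(ii) *Construction.* Since $w(t/2)\ge2^{-q}w(t)$, translating and dilating $\Omega$ affects only constants. So assume that $[-3\pi,3\pi]^d\subset\Omega$.

For each $j$, the Rudin–Shapiro construction [12] supplies $2^j$ signs with $|\sum_{0\le l<2^j}\pm e^{\mathrm ilt}|\le2^{(j+1)/2}$ for all $t$. Taking products over coordinates and shifting frequencies gives signs $\varsigma_k$ on $Q_j=\{2^j,\dots,2^{j+1}-1\}^d$ such that
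$$P_j(x)=\sum_{k\in Q_j}\varsigma_k\cos\langle k,x\rangle\qquad\text{satisfies}\qquad\|P_j\|_\infty\le C2^{jd/2}.$$
Put $c_j=2^{-j(1+d/2)}w(2^{-j})$ and $g=\sum_{j\ge1}c_jP_j$.

By Bernstein's inequality for trigonometric polynomials, the derivatives of order $l$ of $c_jP_j$ are bounded by $C2^{j(l-1)}w(2^{-j})$. Since $w(t)\le Ct^p$ with $p>1$, the function $g$ is $C^2$. For $\|h\|\le t\le1$, the gauge conditions give
$$\|\Delta_h^r\partial_ig\|_\infty\le C\sum_j\min(1,2^jt)^r\,w(2^{-j})\le Cw(t).$$

Choose $\kappa>2\sup\|\nabla^2g\|$ and define
$$g_0(v)=g(v)-\tfrac12\langle v,\{\nabla^2g(0)+\kappa\mathbf I\}v\rangle,\qquad f(x,y)=\tfrac12+b\,g_0(x-y),$$
with $b>0$ small enough that $0\le f\le1$ on $\Omega\times\Omega$. Then $\mathbf H_z=b\kappa\mathbf I$. The function $g_0$ is even and strictly concave, so $f(x,x)>f(y,x)$ for $y\ne x$. As $r\ge2$, the quadratic term does not contribute to $\omega_r$, so $\omega_r\le Cw$.

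*Lower bound.* Let $\chi$ be the density of the sum of three independent uniform vectors on $[-\pi,\pi]^d$. It is Lipschitz and supported in $\Omega$. Its Fourier transform, and the derivatives of that transform up to order two, vanish on $\mathbb Z^d\setminus\{0\}$. For $k\in\bigcup_jQ_j$, define
$$(Rh)_k=\int\chi(x)h(x)e^{-\mathrm i\langle k,x\rangle}\,\mathrm dx.$$
Thus $R$ annihilates polynomials of degree at most two, and returns the Fourier coefficients of a $2\pi$-periodic function. With $a_k=bc_j/2$ for $k\in Q_j$, it follows that
$$(Rf_y)_k=\varsigma_ka_ke^{-\mathrm i\langle k,y\rangle},\qquad(RTv)_k=\varsigma_ka_k\int e^{-\mathrm i\langle k,y\rangle}v(y)\,\mu(\mathrm dy).\tag{9}$$

For a function supported in $\Omega$, periodisation and Parseval's identity bound the $\ell_2$ norm of its Fourier transform on $\mathbb Z^d$ by $C$ times its $L^2$ norm. So $R$ and $a^{-1}RT$ are bounded, and Lemma 5 yields
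$$\|\phi(x)-\phi(y)\|_2^2\ge c\sum_jc_j\sum_{k\in Q_j}|e^{\mathrm i\langle k,x-y\rangle}-1|^2,\qquad\|\phi(x)\|_2^2\ge c\sum_j2^{jd}c_j.\tag{10}$$

Put $h=x-y$. If $k$ is uniform on $Q_j$, then $\langle k,h\rangle$ has variance $(4^j-1)\|h\|^2/12$. Hence, whenever $2^{j+1}\sqrt d\,\|h\|\le1$, the inner sum in (10) is at least $c\sum_{k\in Q_j}\langle k,h\rangle^2\ge c2^{j(d+2)}\|h\|^2$. Summing over these $j$ gives the lower bound $c\|h\|^2\sum_j2^{j(1+d/2)}w(2^{-j})$. For small $h$ this is (6), by comparison of the sum with the integral.

(iii) The first claim follows from (6) and Lemmas 1 and 6.

For the second, suppose that $f(x,y)=\langle\psi(x),\psi'(y)\rangle_2$ with $\psi,\psi'$ Lipschitz, and apply $R$ to these maps coordinatewise. Integrating the first identity in (9) against $\chi(y)e^{\mathrm i\langle k,y\rangle}$ gives $a_k\le\|(R\psi)_k\|_2\|(R\psi')_k\|_2$. The maps $\chi\psi$ and $\chi\psi'$ are Lipschitz with compact support, so their gradients are square-integrable. The Parseval bound above, applied to these gradients, and the Cauchy–Schwarz inequality give $\sum_k\|k\|^2a_k<\infty$. But this sum is at least $c\sum_j2^{j(1+d/2)}w(2^{-j})=\infty$.

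(iv) If $d/2<s<2+d/2$, then (i) and (6) show that $\|\phi(x)-\phi(y)\|_2$ is comparable to $\|x-y\|^{(2s-d)/4}$ for close pairs. By (4) and (7), the same holds for the remaining pairs. This gives equality of dimensions. If $s\le d/2$, the second sum in (10) is $\sum_j2^{j(d/2-s)}=\infty$. ∎

*Proof of Proposition 2.* The function $g(v)=(1-\|v\|^2)_+^\nu$ is $C^2$ with a unique maximum at zero, and $\mathbf H_z=2\nu\mathbf I$. So Assumptions 1 and 2 hold.

The Fourier transform of $g$ is a constant multiple of $\|\xi\|^{-\nu-d/2}J_{\nu+d/2}(\|\xi\|)$ [17, Ch. IV]. With $\sigma=\nu+(d+1)/2$, the asymptotics of the Bessel function give
$$\hat g(\xi)=c\|\xi\|^{-\sigma}\{\cos(\|\xi\|-\pi\sigma/2)+O(\|\xi\|^{-1})\}.$$
For $r>\nu$, Plancherel's theorem then gives
$$\omega_r(t)^2\le C\int\min(1,t\|\xi\|)^{2r}(1+\|\xi\|)^{2-2\sigma}\,\mathrm d\xi\le Ct^{2\nu-1}.$$
So $f$ has smoothness $\nu+\frac12>d/2$, and hence also any lower smoothness. Theorems 1 and 2(i) give the inclusion $\mathcal M\subset\ell_2$ and the bi-Lipschitz claim.

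For the lower bound, take a smooth $\chi$ supported in $\Omega$ and equal to one within distance $1$ of $\mathcal Z$. Let $Rh=\widehat{\chi h}$ and $a(\xi)=(1+\|\xi\|)^{-\sigma}$. Convolution with $g$ maps $L^2$ boundedly into the Sobolev space of order $\sigma$, and multiplication by $\chi$ is bounded on that space. So $a^{-1}RT$ is bounded.

For $x\in\mathcal Z$ we have $\chi f_x=g(\cdot-x)$. For $x,y\in\mathcal Z$ with $h=x-y$ small, Lemma 5 and radial symmetry give
$$\|\phi(x)-\phi(y)\|_2^2\ge c\int_{\|\xi\|\le1/\|h\|}(1+\|\xi\|)^\sigma|\hat g(\xi)|^2\langle\xi,h\rangle^2\,\mathrm d\xi\ge c\|h\|^2\int_1^{1/\|h\|}v^{d+1-\sigma}\,\mathrm dv.$$
The last integral diverges as $h\to0$ when $\nu\le(d+3)/2$, and Lemma 6 applies. When $\nu<(d+3)/2$, the bound is $c\|h\|^{\nu+(1-d)/2}$. This matches Theorem 2(i) and determines the dimension. ∎

### A.3 Supporting results and proof of Theorem 3

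We work under the hypotheses of Theorem 3 and write $\delta=\delta_n$. Note that $\delta=o(\epsilon^5)$. All statements below hold on events whose probability tends to one, and all $O$ and $o$ terms are uniform in the node indices.

Put $\mathbf F=(f(Z_i,Z_j)/n)_{ij}$, $\mathbf W=\mathbf E/n$, $\mathbf M=\mathbf F+\mathbf W$ and $\hat{\mathbf\Lambda}=\hat{\mathbf S}/n$. Let $g_i$ be the $i$th row of $\sqrt n\,\mathbf F$, so that $\|g_i\|\le\|f\|_\infty$. The largest Euclidean norm of a row of $\mathbf V$ is written $\|\mathbf V\|_{2,\infty}$.

We use the matrix Bernstein inequality [18, Theorem 1.6]. If $\mathbf X_k$ are independent centred $d_1\times d_2$ matrices with $\|\mathbf X_k\|\le L$, and $v=\max\{\|\sum\mathbb E\mathbf X_k\mathbf X_k^\top\|,\|\sum\mathbb E\mathbf X_k^\top\mathbf X_k\|\}$, then
$$\mathbb P\Big(\Big\|\sum_k\mathbf X_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

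**Lemma 7.** *We have $\|\mathbf W\|\le C\delta$ and $\max_i\|\hat Y_i-\hat{\mathbf U}^\top g_i\|\le C\delta/\epsilon$.*

*Proof.* We combine leave-one-out analysis [19] with a Neumann series [20]. Let $\mathbf W_{(i)}$ be $\mathbf W$ with row and column $i$ set to zero. Put $\mathbf V_l=\sqrt n\,\mathbf W^l\mathbf F$ and $\mathbf V_l^{(i)}=\sqrt n\,\mathbf W_{(i)}^l\mathbf F$. Given the positions, $\mathbf V_l^{(i)}$ is independent of row $i$ of $\mathbf W$.

The entries of $\mathbf W$, and the sum of the variances in any row, are $O(\delta^2/\log n)$. Bound the diagonal directly, and apply Bernstein's inequality to the off-diagonal entries with a union bound. For $\beta=C\delta$ with $C$ large, this gives
$$\|\mathbf W\|\le\beta,\qquad\|e_i^\top\mathbf W\mathbf V_l^{(i)}\|\le\beta\|\mathbf V_l^{(i)}\|_{2,\infty}\quad(1\le i\le n,\ 0\le l<n).$$

Let $y_l=\|\mathbf V_l\|_{2,\infty}$ and $z_l=\max_i\|\mathbf V_l-\mathbf V_l^{(i)}\|_{\mathrm F}$. For $l<n$, splitting $\mathbf V_l$ into $\mathbf V_l^{(i)}$ and the remainder gives
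$$y_{l+1}\le\beta(y_l+z_l)+\beta z_l.$$
Next,
$$\mathbf V_{l+1}-\mathbf V_{l+1}^{(i)}=(\mathbf W-\mathbf W_{(i)})\mathbf V_l+\mathbf W_{(i)}(\mathbf V_l-\mathbf V_l^{(i)}).$$
Row $i$ of the first term is row $i$ of $\mathbf V_{l+1}$. Its row $k\ne i$ is $\mathbf W^{ki}$ times row $i$ of $\mathbf V_l$. Therefore
$$z_{l+1}\le y_{l+1}+\beta y_l+\beta z_l.$$
Together these give $y_{l+1}+z_{l+1}\le5\beta(y_l+z_l)$. As $z_0=0$, we have $y_l\le(5\beta)^l\|f\|_\infty$ for $l\le n$. The same bound holds for $l>n$, because $y_l\le\|\mathbf V_l\|_{\mathrm F}\le\beta^l\sqrt n\,\|f\|_\infty$.

Finally, $\hat{\mathbf U}\hat{\mathbf\Lambda}=\mathbf F\hat{\mathbf U}+\mathbf W\hat{\mathbf U}$, with $\|\hat{\mathbf\Lambda}^{-1}\|\le1/\epsilon$ and $\beta/\epsilon\to0$. Iterating gives
$$\sqrt n\,\hat{\mathbf U}\hat{\mathbf\Lambda}=\sum_{l\ge0}\mathbf V_l\hat{\mathbf U}\hat{\mathbf\Lambda}^{-l}.$$
The left side has rows $\hat Y_i$, and the term $l=0$ has rows $\hat{\mathbf U}^\top g_i$. The remaining terms contribute at most $C\sum_{l\ge1}(5\beta/\epsilon)^l\le C\delta/\epsilon$ to each row. ∎

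**Lemma 8.** *There is a linear isometry $\iota:\mathbb R^n\to L^2(\mu)$ such that $\|\iota\mathbf M\iota^*-T\|\le C\delta$ and $\|\iota g_i-f_{Z_i}\|_\mu\le C\delta$ for all $i$.*

*Proof.* We compare the two spaces by transport, as in [21]. Divide $\Omega$ into $O(h^{-d})$ grid cells of side $h=n^{-1/(d+4)}$. Suppose that a cell $Q$ contains $n_Q$ sample points. Assign disjoint subsets $S_k\subset Q$ of measure $1/n$ to $\min\{n_Q,\lfloor n\mu(Q)\rfloor\}$ of these points. Divide the rest of $\Omega$ into sets $S_k$ of measure $1/n$ for the remaining points.

The remaining mass is at most $\sum_Q\{|n_Q/n-\mu(Q)|+1/n\}$, whose expectation is $O((nh^d)^{-1/2})=O(h^2)$. So $\sum_k\int_{S_k}\|x-Z_k\|^2\,\mu(\mathrm dx)$ is bounded by a random variable of mean $O(h^2)=o(\delta^2)$. By Markov's inequality it is at most $\delta^2$, with probability tending to one.

Set $\iota e_k=\sqrt n\,1_{S_k}$. Then $\iota\mathbf F\iota^*$ has kernel $f(Z_k,Z_l)$ on $S_k\times S_l$, and $\iota g_i$ equals $f(Z_i,Z_k)$ on $S_k$. Both claims follow because $f$ is Lipschitz and $\|\mathbf W\|\le C\delta$. ∎

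**Lemma 9.** *We have*
$$\|\hat Y_i-\hat Y_j\|=\{1+o(1)\}\|f_{Z_i}-f_{Z_j}\|_\mu+o(\epsilon^2).\tag{11}$$
*Under Assumption 3, also*
$$\|\hat X_i-\hat X_j\|=\{1+o(1)\}\|\phi(Z_i)-\phi(Z_j)\|_2+o(\epsilon).\tag{12}$$

*Proof.* Take $\theta=0$ for (11) and $\theta=1$ for (12). The left side is $\||\hat{\mathbf\Lambda}|^{-\theta/2}(\hat Y_i-\hat Y_j)\|$. By Lemma 7, it is within $O(\delta\epsilon^{-1-\theta/2})$ of $\langle g,\psi(\mathbf M)g\rangle^{1/2}$, where $g=g_i-g_j$ and $\psi(\lambda)=|\lambda|^{-\theta}1\{|\lambda|>\epsilon\}$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to zero on $[-1,1]$ and to one outside $(-2,2)$. Put
$$\Psi(\lambda)=|\lambda|^{-\theta}\zeta(\lambda),\qquad\psi_a(\lambda)=a^{-\theta}\Psi(\lambda/a).$$
Then $\psi_\epsilon\le\psi\le\psi_{\epsilon/2}$.

Since $\Psi'$ and $\Psi''$ are square-integrable, $\Psi'$ has an integrable Fourier transform. Hence $\Psi(\lambda)=\int(\mathrm it)^{-1}(e^{\mathrm it\lambda}-1)\,v(t)\,\mathrm dt$ for some $v\in L^1$. For bounded self-adjoint $B,B'$ we have $\|e^{\mathrm itB}-e^{\mathrm itB'}\|\le|t|\,\|B-B'\|$, and so
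$$\|\psi_a(B)-\psi_a(B')\|\le Ca^{-1-\theta}\|B-B'\|.$$
Also $\psi_a(\iota\mathbf M\iota^*)=\iota\psi_a(\mathbf M)\iota^*$, because $\psi_a(0)=0$. For $a\in\{\epsilon,\epsilon/2\}$, Lemma 8 now gives
$$\langle g,\psi_a(\mathbf M)g\rangle=\sum_k\zeta(\lambda_k/a)\,|\lambda_k|^{2-\theta}\{u_k(Z_i)-u_k(Z_j)\}^2+O(\delta\epsilon^{-1-\theta}).$$

Replacing $\zeta$ by one changes the sum by $o(1)\|Z_i-Z_j\|^2$. For $\theta=1$, this is Lemma 3. For $\theta=0$, the projections onto the closed span of $\{u_k:|\lambda_k|\le2\epsilon\}$ tend strongly to zero. They therefore tend to zero uniformly on the compact set $\{\partial_lf_z:z\in\Omega,\ l\le d\}$, which gives the claim.

The full sum is $\|f_{Z_i}-f_{Z_j}\|_\mu^2$ for $\theta=0$, and $\|\phi(Z_i)-\phi(Z_j)\|_2^2$ for $\theta=1$. In both cases it is at least $c\|Z_i-Z_j\|^2$, by Lemma 1 and (7). Take square roots and use $\delta=o(\epsilon^5)$. ∎

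*Proof of Theorem 3.* The passage from local to global distances follows the approach of [14].

*Preliminaries.* Let $\mathbf B$ be $\mathbf H$ in part (i) and $\mathbf G$ in part (ii). It is continuous and positive definite, so $d_{\mathbf B}$ is comparable to Euclidean distance. Moreover, uniformly as $\|x-y\|\to0$,
$$d_{\mathbf B}(x,y)=\{1+o(1)\}\langle x-y,\mathbf B_y(x-y)\rangle^{1/2}.\tag{13}$$
The straight segment gives the upper bound. For the lower bound, nearly minimising paths stay within $C\|x-y\|$ of $y$, where $\mathbf B$ is nearly constant.

By convexity, a ball of radius $t\le1$ centred in $\Omega$ has $\mu$-measure at least $ct^d$. Also $n\epsilon^{2d}\ge n\delta$ eventually, and this grows polynomially. Chernoff's bound on a net therefore shows that, for each fixed $c>0$, every ball of radius $c\epsilon^2$ centred in $\Omega$ contains at least $c'n\epsilon^{2d}$ sample points.

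The distances on the right of (11) and (12) are comparable to $\|Z_i-Z_j\|$. So in either graph, every pair with $\|Z_i-Z_j\|\le c\epsilon$ is an edge, and every edge has $\|Z_i-Z_j\|\le C\epsilon$. Write $W_{ij}$ for the weight of an edge.

*Edge weights in (ii).* Equations (12) and (13), with Theorem 1(i), give
$$W_{ij}=\{1+o(1)\}d_{\mathbf G}(Z_i,Z_j)+o(\epsilon).\tag{14}$$

*Edge weights in (i).* By (11), each $k\in N_i$ has $\|Z_k-Z_i\|\le C\epsilon^2$, and $N_i$ contains every $k$ with $\|Z_k-Z_i\|\le c\epsilon^2$. Hence $\|b_i\|^2=1/|N_i|\le C/(n\epsilon^{2d})$, and
$$|(b_i-b_j)^\top\mathbf E(b_i-b_j)|\le n\|\mathbf W\|\,\|b_i-b_j\|^2\le C\delta\epsilon^{-2d}=o(\epsilon^3).$$
This bound requires no independence between the sets $N_i$ and $\mathbf E$.

The remaining part of $(b_i-b_j)^\top\mathbf A(b_i-b_j)$ is an average of expressions (8), with $x,x'$ within $C\epsilon^2$ of $Z_i$ and $y,y'$ within $C\epsilon^2$ of $Z_j$. Writing $h=Z_i-Z_j$, on an edge it equals
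$$\{1+o(1)\}\langle h,\mathbf H_{Z_j}h\rangle+O(\|h\|\epsilon^2+\epsilon^4).$$
Since $\|h\|\epsilon^2\le\epsilon^{1/2}\|h\|^2+\epsilon^{7/2}$, equation (13) gives
$$(b_i-b_j)^\top\mathbf A(b_i-b_j)=\{1+o(1)\}d_{\mathbf H}(Z_i,Z_j)^2+o(\epsilon^3).$$
By construction $W_{ij}^2\ge\epsilon^3$, so the last error is $o(W_{ij}^2)$. Thus
$$\{1-o(1)\}d_{\mathbf H}(Z_i,Z_j)\le W_{ij}\le\{1+o(1)\}d_{\mathbf H}(Z_i,Z_j)+O(\epsilon^{3/2}).\tag{15}$$

*Upper bounds on shortest paths.* Take a path from $Z_i$ to $Z_j$ whose length under $\mathbf B$ is within $\epsilon$ of the infimum. Cut it into $O(1/\epsilon)$ pieces of Euclidean length at most $c\epsilon/2$, and move each interior cut point to a sample point within distance $\epsilon^2$. Consecutive points then coincide or are joined by an edge. By (14) or (15), the total weight is at most $d_{\mathbf B}(Z_i,Z_j)+o(1)$.

*Lower bounds on shortest paths.* For (i), sum the first inequality in (15) along a shortest path, and use the triangle inequality for $d_{\mathbf H}$.

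For (ii), choose a shortest path with the fewest edges. Any two consecutive edges have total weight greater than $\epsilon$, since otherwise a single edge of no greater weight could replace them. The total weight is bounded by the previous step, so the path has $O(1/\epsilon)$ edges. Summing (14) along it gives $\hat{\mathbf D}_{\mathcal M}^{ij}\ge d_{\mathbf G}(Z_i,Z_j)-o(1)$. ∎
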